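# A regularized gradient-projection method converging in stronger Kadec–Klee norms to minimum-norm solutions of equilibrium and constrained convex minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be the set of common solutions of a monotone equilibrium problem and a smooth constrained convex minimization problem in a Hilbert space $H$. Tian and Zhang proved that a regularized gradient-projection iteration converges to the point of least norm in $S$. We append one proximal step for a lower semicontinuous convex function $\psi:H\to[0,\infty]$ that has bounded sublevel sets and is finite somewhere on $S$. For regular parameters, such as proximal parameters $n^{-a}$ with $0<a<1$, Tikhonov weights $1/n$ and a fixed resolvent parameter, the values of $\psi$ at the iterates themselves converge to $\min_S\psi$. No constraint qualification, error bound or continuity of $\psi$ is needed. In particular, let $V\subset H$ be a continuously embedded, reflexive, strictly convex Kadec–Klee space that meets $S$. With $\psi=\|\cdot\|_V$, the iterates converge in the norm of $V$ to the solution of least $V$-norm, although the other steps need not preserve $V$. If the Tikhonov term is deleted, the values converge for all such $\psi$ with the Kadec–Klee property exactly when $a\le 1/2$. We apply the results to the split feasibility problem.

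*Keywords:* Equilibrium problem, constrained convex minimization, regularization, minimum-norm solution, proximal mapping, Kadec–Klee property.

*2020 MSC:* 47J25, 65K15, 90C25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection onto $C$. We are concerned with two problems on $C$. The first is the equilibrium problem for a monotone bifunction $\varphi:C\times C\to\mathbb R$: find $x\in C$ with

$$\varphi(x,z)\ge0,\quad\forall z\in C.\tag{1.1}$$

Its solution set is written $EP(\varphi)$. The second is

$$\min_{x\in C}g(x),\tag{1.2}$$

where $g$ is convex and $\nabla g$ is $\frac1L$-inverse strongly monotone. Its solution set is written $U$, and we put $S=U\cap EP(\varphi)$.

In 2016, Tian and Zhang [16] studied the iteration

$$\begin{cases}\varphi(u_n,z)+\frac1{r_n}\langle z-u_n,u_n-x_n\rangle\ge0,&\forall z\in C,\\ x_{n+1}=P_C(I-\lambda(\nabla g+\beta_nI))u_n.\end{cases}\tag{1.3}$$

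Their main result [16, Theorem 3.2] states that $x_n\to P_S(0)$ if $S\ne\emptyset$, $0<\lambda<\frac2{2+L}$, $\beta_n\in(0,1)$ and

$$\liminf r_n>0,\quad\sum|r_{n+1}-r_n|<\infty,\quad\beta_n\to0,\quad\sum\beta_n=\infty,\quad\sum|\beta_{n+1}-\beta_n|<\infty.\tag{1.4}$$

Parameter conditions of this kind have since been relaxed. In 2026, Sulaver [14] treated a viscosity version with weights $\alpha_n$ without summable variations, and showed that $\alpha_n/r_n^2\to0$ is the sharp scale for $r_n$.

In these results the norm of $H$ defines the steps, selects the solution and measures the convergence. Often, however, the steps are cheap in $L^2$ or $\ell^2$, while one wants the solution of least Sobolev or $\ell^1$ norm, with convergence in that norm. On $H$, such a norm is a discontinuous convex function $\psi$ taking the value $+\infty$, and $x_n\to q$ does not imply $\psi(x_n)\to\psi(q)$.

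Other selection functions have been studied in hierarchical minimization. Yamada [17] and Sabach and Shtern [12] treated smooth strongly convex ones. Cabot [6] and Solodov [13] treated convex ones in finite dimensions. In 2011, Attouch, Czarnecki and Peypouquet [1] allowed extended-valued functions in a forward–backward penalty scheme, under a summability condition on the conjugate of the penalty. When the lower problem is a minimization problem, convergence of the values is known under conditions of this type or under error bounds [4, 11]. In 2023, Merchav and Sabach [10] followed a proximal-gradient step for the lower problem by a separate proximal step for $\psi$. Their method is the closest to ours. They work in $\mathbb R^d$ with a real-valued $\psi$ whose subgradients obey a growth bound, and their general estimate for $\psi$ concerns a best iterate.

In this article we add such a proximal step to (1.3):

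$$\begin{cases}\varphi(u_n,z)+\frac1{r_n}\langle z-u_n,u_n-x_n\rangle\ge0,&\forall z\in C,\\ y_n=P_C(I-\lambda(\nabla g+\beta_nI))u_n,\\ x_{n+1}=\operatorname{prox}_{\alpha_n\psi}y_n.\end{cases}\tag{1.5}$$

Here $\psi:H\to[0,\infty]$ is convex, lower semicontinuous and finite at some point of $S$. If $\lambda\beta_n/\alpha_n\to\mu$, the selection function is $R=\psi+\frac\mu2\|\cdot\|^2$, which we assume to have bounded sublevel sets.

When $R$ has the Kadec–Klee property, a standard argument shows that $x_n$ approaches the minimizers of $R$ on $S$ in the norm of $H$ (Theorem 3.2). This contains the theorem of Tian and Zhang. Our main result, Theorem 3.3, shows that $R(x_n)\to\min_SR$ for regular parameters. Convergence in stronger Kadec–Klee norms follows (Theorem 3.4). For a fixed resolvent parameter and convex sequences $\{\alpha_n\}$, Theorem 3.5 determines exactly when the Tikhonov term can be omitted. To our knowledge, Theorems 3.3–3.5 are new.

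For weighted means of the iterates, an upper bound on the values follows easily from Jensen's inequality. The iterates themselves are harder to control, because the equilibrium step decreases no objective function and the subgradients of $\psi$ may be unbounded. We use instead the quantity

$$\frac{\|x_{n+1}-x_n\|^2}{\alpha_{n-1}-\alpha_n}-2\psi(x_{n+1}).$$

Section 4 treats the split feasibility problem. Section 5 gives two examples in which $x_n$ converges in $H$ while $\psi(x_n)$ is unbounded.

## 2. Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence in $H$. The bifunction $\varphi$ is assumed to satisfy the usual conditions:

- (A1) $\varphi(x,x)=0$ for $x\in C$;
- (A2) $\varphi(x,y)+\varphi(y,x)\le0$ for $x,y\in C$;
- (A3) $\limsup_{t\downarrow0}\varphi(tz+(1-t)x,y)\le\varphi(x,y)$ for $x,y,z\in C$;
- (A4) $\varphi(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

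**Lemma 2.1** ([3, 8, 15]). *For $r>0$ and $x\in H$ there is exactly one $u=Q_rx\in C$ with $\varphi(u,z)+\frac1r\langle z-u,u-x\rangle\ge0$ for all $z\in C$. Moreover:*

1. *$\|Q_rx-Q_rx'\|^2+\|(x-Q_rx)-(x'-Q_rx')\|^2\le\|x-x'\|^2$;*
2. *the fixed point set of $Q_r$ is $EP(\varphi)$, which is closed and convex;*
3. *$\|Q_rx-Q_sx'\|\le\|x-x'\|+|1-s/r|\,\|x-Q_rx\|$;*
4. *if $Q_{r_j}x_j\rightharpoonup z$ and $(x_j-Q_{r_j}x_j)/r_j\to0$, then $z\in EP(\varphi)$.*

Parts (3) and (4) are also derived in the proofs of [16, Theorems 3.2 and 3.1], respectively.

The function $g$ is convex and differentiable, and $\nabla g$ is $\frac1L$-inverse strongly monotone ($\frac1L$-ism):

$$\langle\nabla g(u)-\nabla g(u'),u-u'\rangle\ge\tfrac1L\|\nabla g(u)-\nabla g(u')\|^2,\quad\forall u,u'\in C.$$

For $\gamma\ge0$ and $u\in C$, put $G_\gamma u=P_C((1-\gamma)u-\lambda\nabla g(u))$.

**Lemma 2.2.** *Let $0<\lambda<2/L$. There is $\kappa\in(0,1)$ such that, for $u,u'\in C$, $q\in U$, $\gamma,\gamma'\ge0$ and $y=G_\gamma u$:*

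1. *$\|y-q\|^2+\kappa\|u-y\|^2+\kappa(g(y)-g(q))\le\|u-q\|^2-2\gamma\langle u,y-q\rangle$;*
2. *$\|G_0u-G_0u'\|^2+\kappa\|(u-G_0u)-(u'-G_0u')\|^2\le\|u-u'\|^2$;*
3. *$\|G_\gamma u-G_{\gamma'}u'\|\le(1-\gamma)\|u-u'\|+|\gamma-\gamma'|\,\|u'\|$ if $\gamma\le\kappa$.*

*Proof.* Choose $\tau\in(0,1)$ with $\lambda L(1+\tau)<2$, and let $\kappa=\min\{1-\lambda L(1+\tau)/2,\ 2\lambda\tau\}$. The ism property and Young's inequality give

$$\langle\nabla g(u)-\nabla g(u'),w\rangle\ge-\tfrac L4\|u-u'-w\|^2,\quad\forall w\in H.\tag{2.1}$$

(1) The characterization of $P_C$ yields

$$\|y-q\|^2+\|u-y\|^2\le\|u-q\|^2-2\gamma\langle u,y-q\rangle-2\lambda\langle\nabla g(u),y-q\rangle.$$

By (2.1) and $\langle\nabla g(q),y-q\rangle\ge0$, the last inner product is at least $-\frac L4\|u-y\|^2$. By convexity and the $L$-Lipschitz continuity of $\nabla g$, it is also at least $g(y)-g(q)-\frac L2\|u-y\|^2$. Combine these bounds with weights $1-\tau$ and $\tau$.

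(2) The vector $w=G_0u-G_0u'$ satisfies $\|w\|^2\le\langle u-u'-\lambda(\nabla g(u)-\nabla g(u')),w\rangle$. Apply (2.1) and expand.

(3) Since $\lambda L\le2(1-\gamma)$, expanding the square shows that $(1-\gamma)I-\lambda\nabla g$ is $(1-\gamma)$-Lipschitz on $C$. Also, $\|G_\gamma u'-G_{\gamma'}u'\|\le|\gamma-\gamma'|\,\|u'\|$. □

For a proper lower semicontinuous convex $\psi$ and $\alpha>0$, the point $x=\operatorname{prox}_{\alpha\psi}y$ is the minimizer of $\alpha\psi+\frac12\|\cdot-y\|^2$. It satisfies $\psi(x)<\infty$ and (see [2])

$$\langle y-x,z-x\rangle\le\alpha(\psi(z)-\psi(x)),\quad\forall z\in H.\tag{2.2}$$

**Lemma 2.3.** *Let $x=\operatorname{prox}_{\alpha\psi}y$, $x'=\operatorname{prox}_{\alpha'\psi}y'$ and $\psi(z)<\infty$. Then*

1. *$\|x-z\|^2+\|y-x\|^2+2\alpha(\psi(x)-\psi(z))\le\|y-z\|^2$;*
2. *$\|x-x'\|^2+\|(y-x)-(y'-x')\|^2\le\|y-y'\|^2+2(\alpha'-\alpha)(\psi(x)-\psi(x'))$.*

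*Proof.* Part (1) restates (2.2). Let $p=(y-x)-(y'-x')$. Test (2.2) for $x$ at $x'$ and for $x'$ at $x$, and add. This gives $-\langle p,x-x'\rangle\le(\alpha'-\alpha)(\psi(x)-\psi(x'))$. Expanding $\|y-y'\|^2=\|x-x'+p\|^2$ proves (2). □

**Definition 2.4.** A function $R:H\to[0,\infty]$ has the *Kadec–Klee property* (KK) if $z_j\rightharpoonup z$ and $R(z_j)\to R(z)<\infty$ imply $z_j\to z$.

A function with compact sublevel sets has (KK). So does $\psi+\frac\mu2\|\cdot\|^2$ whenever $\mu>0$ and $\psi$ is convex and lower semicontinuous. Indeed, both summands are weakly lower semicontinuous, so convergence of their sum forces $\|z_j\|\to\|z\|$.

## 3. Main results

Throughout this section, $\varphi$ and $g$ are as in Section 2, $0<\lambda<2/L$, and the following holds.

**(H)** The function $\psi:H\to[0,\infty]$ is convex, lower semicontinuous and finite at some point of $S=U\cap EP(\varphi)$. The number $\mu\ge0$ is such that $R=\psi+\frac\mu2\|\cdot\|^2$ has bounded sublevel sets.

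Then $R$ attains its minimum $R_*$ over $S$ on a nonempty bounded closed convex set $S_*$. If $\mu>0$, the sublevel condition is automatic and $S_*$ is a single point.

Let $x_1\in H$, and let $\{x_n\},\{u_n\},\{y_n\}$ be generated by (1.5), where $\alpha_n,r_n>0$ and $\beta_n\ge0$. We call $\gamma_n=\lambda\beta_n$ the Tikhonov weight. The basic parameter condition is

**(C1)** $\alpha_n\to0$, $\ \sum\alpha_n=\infty$, $\ \gamma_n/\alpha_n\to\mu$, $\ \alpha_n/r_n^2\to0$.

We use the notation

$$D_n=\operatorname{dist}(x_n,S_*),\qquad d_n=\|x_{n+1}-x_n\|,\qquad\delta_n=\alpha_{n-1}-\alpha_n,\qquad\eta_n=|\gamma_n/\alpha_n-\mu|+\gamma_n,$$

$$E_n=\|x_n-u_n\|^2+\|u_n-y_n\|^2+\|y_n-x_{n+1}\|^2+g(y_n)-\min_Cg.$$

Under (C1), $\eta_n\to0$. The letters $M,M_1,M_2,\dots$ denote constants independent of $n$.

**Lemma 3.1.** *Assume (H) and (C1).*

1. *The sequences $\{x_n\}$ and $\{u_n\}$ are bounded, and for large $n$,*
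$$\frac{\kappa E_n}{4\alpha_n}+R(x_{n+1})-R_*\le\frac{D_n^2-D_{n+1}^2}{2\alpha_n}+M\eta_n\le\frac{D_nd_n}{\alpha_n}+M\eta_n.\tag{3.1}$$
2. *Suppose that the left side of (3.1) has upper limit at most $0$ along a subsequence. Along that subsequence, $R(x_{n+1})\to R_*$, $E_n=o(\alpha_n)$, and all weak cluster points of $x_{n+1}$ lie in $S_*$. If $R$ has (KK), then also $D_{n+1}\to0$ along it.*

*Proof.* (1) Let $q\in S_*$. Adding Lemmas 2.1(1), 2.2(1) and 2.3(1), we get

$$\|x_{n+1}-q\|^2+\kappa E_n+2\alpha_n(\psi(x_{n+1})-\psi(q))+2\gamma_n\langle u_n,y_n-q\rangle\le\|x_n-q\|^2.$$

Furthermore,

$$\begin{aligned}2\langle u_n,y_n-q\rangle&=\|u_n-q\|^2+\|y_n\|^2-\|q\|^2-\|u_n-y_n\|^2\\&\ge\|x_{n+1}\|^2-\|q\|^2-2\|x_{n+1}\|\sqrt{E_n}-E_n,\end{aligned}$$

and $2\gamma_n\|x_{n+1}\|\sqrt{E_n}\le\frac\kappa4E_n+\frac{4\gamma_n^2}\kappa\|x_{n+1}\|^2$. For $n$ so large that $\gamma_n\le\kappa/8$, it follows that

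$$\begin{aligned}\frac\kappa2E_n+2\alpha_n(\psi(x_{n+1})-\psi(q))&+\gamma_n\Big[\Big(1-\frac{4\gamma_n}\kappa\Big)\|x_{n+1}\|^2-\|q\|^2\Big]\\&\le\|x_n-q\|^2-\|x_{n+1}-q\|^2.\end{aligned}\tag{3.2}$$

Fix $q$. Whenever $\|x_{n+1}-q\|>\|x_n-q\|$, (3.2) gives

$$2\psi(x_{n+1})+\frac{\gamma_n}{2\alpha_n}\|x_{n+1}\|^2\le2\psi(q)+\frac{\gamma_n}{\alpha_n}\|q\|^2.$$

For large $n$ this confines $x_{n+1}$ to a fixed bounded set, through the second term if $\mu>0$ and through the first if $\mu=0$. Hence $\{x_n\}$ is bounded. So is $\{u_n\}$, because $\|u_n-q\|\le\|x_n-q\|$.

Now take $q=P_{S_*}x_n$ in (3.2). The last term on the left equals $\mu\alpha_n(\|x_{n+1}\|^2-\|q\|^2)+O(\alpha_n\eta_n)$, and the right side is at most $D_n^2-D_{n+1}^2$. This proves the first inequality in (3.1). The second follows from $D_n^2-D_{n+1}^2\le2D_n(D_n-D_{n+1})\le2D_nd_n$.

(2) All limits are taken along the subsequence. Since $R\ge0$ and $E_n\ge0$, we have $E_n=O(\alpha_n)$ and $\limsup R(x_{n+1})\le R_*$. Thus $x_{n+1}$, $y_n$ and $u_n$ have the same weak cluster points. These lie in $U$, because $g(y_n)\to\min_Cg$. They lie in $EP(\varphi)$ by Lemma 2.1(4), because

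$$\|x_n-u_n\|/r_n=O(\sqrt{\alpha_n}/r_n)\to0.$$

Weak lower semicontinuity of $R$ now shows that they lie in $S_*$ and that $\liminf R(x_{n+1})\ge R_*$. Hence $R(x_{n+1})\to R_*$, and the hypothesis gives $E_n/\alpha_n\to0$. Under (KK), every weakly convergent further subsequence converges strongly to a point of $S_*$, so $D_{n+1}\to0$. □

We first prove convergence in $H$. The argument is of a known type (compare [6, 9, 13]), and the condition on $r_n$ comes from [14].

**Theorem 3.2.** *Assume (H) and (C1), and let $R$ have (KK). Then $\operatorname{dist}(x_n,S_*)\to0$. In particular, if $\mu>0$, then $\{x_n\}$ converges strongly to the unique minimizer of $R$ on $S$.*

*Proof.* Let $\varepsilon>0$. We claim that there are $c>0$ and $N$ such that

$$n\ge N\ \text{ and }\ D_{n+1}\ge\varepsilon\quad\Longrightarrow\quad D_{n+1}^2\le D_n^2-c\alpha_n.\tag{3.3}$$

Otherwise there is a subsequence with $D_{n+1}\ge\varepsilon$ and $\limsup(D_n^2-D_{n+1}^2)/\alpha_n\le0$, which contradicts Lemma 3.1.

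Since $\sum\alpha_n=\infty$, (3.3) forces $D_m<\varepsilon$ for some $m\ge N$. By (3.3) and induction, $D_n<\varepsilon$ for all $n\ge m$. □

The next theorem is the main result.

**Theorem 3.3.** *Assume (H) and (C1), and suppose that for large $n$:*

- **(C2)** *$0<\delta_n=O(\alpha_n^2)$;*
- **(C3)** *$\delta_n\ge(1-\theta\gamma_n)\delta_{n-1}$, with a constant $\theta\in(0,2)$;*
- **(C4)** *$|\gamma_n-\gamma_{n-1}|+|1-r_{n-1}/r_n|=O(\gamma_n\sqrt{\delta_n})$.*

*Then $\|x_{n+1}-x_n\|=O(\sqrt{\delta_n})$, and for large $n$,*

$$R(x_{n+1})-R_*\le M\Big(\frac{\sqrt{\delta_n}}{\alpha_n}D_n+\eta_n\Big).\tag{3.4}$$

*If, in addition, $R$ has (KK) or $\delta_n=o(\alpha_n^2)$, then*

$$R(x_n)\to R_*,\qquad E_n=o(\alpha_n),$$

*and all weak cluster points of $\{x_n\}$ lie in $S_*$. In particular, if $\mu>0$ and $S_*=\{q\}$, then $x_n\to q$ and $\psi(x_n)\to\psi(q)$.*

*Proof.* Throughout, $n$ is large. First, we estimate $y_n-y_{n-1}$. By Lemmas 2.2(3) and 2.1(3), boundedness and (C4),

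$$\|y_n-y_{n-1}\|\le(1-\gamma_n)d_{n-1}+M_1\gamma_n\sqrt{\delta_n}.$$

Put $\varepsilon=(2-\theta)/3$ and $M_2=M_1^2(1+\varepsilon^{-2})$. Once $\gamma_n\le\varepsilon$, Young's inequality gives

$$\begin{aligned}\|y_n-y_{n-1}\|^2&\le(1-2\gamma_n+\gamma_n^2+\varepsilon\gamma_n)d_{n-1}^2+M_1^2(\gamma_n/\varepsilon+\gamma_n^2)\delta_n\\&\le(1-\theta\gamma_n)(1-\varepsilon\gamma_n)d_{n-1}^2+\varepsilon\gamma_nM_2\delta_n.\end{aligned}\tag{3.5}$$

Next, we show that

$$\Phi_n=\frac{d_n^2}{\delta_n}-2\psi(x_{n+1})$$

is bounded above. Lemma 2.3(2), applied to two consecutive proximal steps, reads

$$d_n^2\le\|y_n-y_{n-1}\|^2+2\delta_n(\psi(x_{n+1})-\psi(x_n)).$$

Divide by $\delta_n$ and use (3.5), (C3) and $\psi\ge0$. We obtain

$$\Phi_n\le(1-\varepsilon\gamma_n)\frac{d_{n-1}^2}{\delta_{n-1}}-2\psi(x_n)+\varepsilon\gamma_nM_2\le(1-\varepsilon\gamma_n)\Phi_{n-1}+\varepsilon\gamma_nM_2.$$

By induction, $\Phi_n\le M_3$.

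Now we bound $t_n=d_n/\sqrt{\delta_n}$. By (3.1), the boundedness of $D_n$ and (C2),

$$\psi(x_{n+1})\le R(x_{n+1})\le R_*+D_n\frac{\sqrt{\delta_n}}{\alpha_n}\,t_n+M\eta_n\le M_4(1+t_n).$$

Therefore $t_n^2=\Phi_n+2\psi(x_{n+1})\le M_3+2M_4(1+t_n)$, and $\{t_n\}$ is bounded. Substituting $d_n=O(\sqrt{\delta_n})$ in (3.1) proves (3.4).

Finally, either additional hypothesis gives $D_nd_n/\alpha_n\to0$. Under (KK) this follows from Theorem 3.2 and (C2), and under $\delta_n=o(\alpha_n^2)$ from the boundedness of $D_n$. Thus Lemma 3.1(2) applies to the whole sequence. If $\mu>0$, then $x_n\to q$ by Theorem 3.2, and so $\psi(x_n)=R(x_n)-\frac\mu2\|x_n\|^2\to\psi(q)$. □

Now let $V$ be a Banach space continuously embedded in $H$, and set $\|x\|_V=\infty$ for $x\notin V$. Consider the conditions:

- (V1) the closed unit ball of $V$ is closed in $H$;
- (V2) if $z_j\rightharpoonup z$ in $H$ and $\|z_j\|_V\to\|z\|_V<\infty$, then $\|z_j-z\|_V\to0$.

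Both hold if $V$ is reflexive and its norm has the Kadec–Klee property, in particular if $V$ is uniformly convex. Indeed, the balls of $V$ are then weakly compact, so the weak topologies of $V$ and $H$ agree on them. Both also hold for $V=\ell^1\subset\ell^2$, by the lemmas of Fatou and Scheffé.

**Theorem 3.4.** *Let $V$ satisfy (V1) and (V2), and let $S\cap V\ne\emptyset$. Take $\psi=\frac1p\|\cdot\|_V^p$ with $p\ge1$, and assume (C1)–(C4) with $\mu=0$. Then $S_*$ is the set of points of least $V$-norm in $S$, and*

$$\inf_{q\in S_*}\|x_n-q\|_V\to0.$$

*If $V$ is strictly convex, then $S_*=\{q\}$ and $\|x_n-q\|_V\to0$.*

*Proof.* By (V1) and the embedding, (H) holds. By (V2), $\psi$ has (KK). By Theorem 3.3, each subsequence of $\{x_n\}$ has a further subsequence with $x_n\rightharpoonup q\in S_*$ and $\|x_n\|_V\to\|q\|_V$. Along it, $\|x_n-q\|_V\to0$ by (V2). This proves the first assertion. A strictly convex norm has at most one minimizer on a convex set, which gives the second. □

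When $\mu=0$, the Tikhonov term does not affect the selection function. It serves to damp $d_n$, an effect familiar from [12]. The next theorem tells when it is needed.

**Theorem 3.5.** *Let $\beta_n=0$, $\mu=0$ and $r_n=r>0$. Let $\{\alpha_n\}$ be positive and decrease to $0$, with $\{\delta_n\}$ nonincreasing. The following are equivalent:*

1. *$\inf_n\sqrt n\,\alpha_n>0$;*
2. *$\psi(x_n)\to\min_S\psi$ for every Hilbert space, every $x_1$, and all data satisfying (H) for which $\psi$ has (KK).*

*Proof.* If (1) fails, Example 5.1 below shows that (2) fails. Assume (1). Then (C1) holds, and $D_n\to0$ by Theorem 3.2. By Lemma 3.1, it suffices to show that $t_n=1+\sqrt n\,d_n$ is bounded. From (3.1) and (1),

$$0\le\psi(x_{n+1})\le M_1t_n,\quad\forall n\ge1.\tag{3.6}$$

Put $v_k=x_{k+1}-x_k$. For $k\ge2$, apply Lemmas 2.1(1), 2.2(2) and 2.3(2) to steps $k$ and $k-1$. The three differences of displacements appearing there add up to $v_{k-1}-v_k$. Hence

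$$d_k^2+\frac\kappa3\|v_k-v_{k-1}\|^2\le d_{k-1}^2+2\delta_k(\psi(x_{k+1})-\psi(x_k)).\tag{3.7}$$

Let $n\ge2$ be an index with $t_n=\max_{k\le n}t_k$. Write $t=t_n$ and $m=\lceil n/2\rceil$, and let $m\le j\le n$. Since $\{\delta_k\}$ is nonincreasing, $j\delta_{j+1}\le\alpha_1$. Summation by parts and (3.6) give

$$\sum_{k=j+1}^n\delta_k(\psi(x_{k+1})-\psi(x_k))\le\delta_{j+1}M_1t\le\frac{2\alpha_1M_1t}n.$$

Summing (3.7), we therefore get

$$d_n^2+\frac\kappa3\sum_{k=j+1}^n\|v_k-v_{k-1}\|^2\le d_j^2+\frac{M_2t}n.\tag{3.8}$$

Take $j=m$. As $d_m^2\le2t^2/n$ and $t\ge1$, the Cauchy–Schwarz inequality yields $\sum_{k=m+1}^n\|v_k-v_{k-1}\|\le M_3t$. Since $\{x_k\}$ is bounded,

$$\sum_{j=m}^nd_j^2=\langle v_n,x_{n+1}\rangle-\langle v_m,x_m\rangle-\sum_{k=m+1}^n\langle v_k-v_{k-1},x_k\rangle\le M_4t.$$

Now sum (3.8) over $j=m,\dots,n$. This gives

$$\tfrac12(t-1)^2=\tfrac n2d_n^2\le(M_4+M_2)t.$$

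So $t$ is bounded independently of $n$, and hence $\{t_n\}$ is bounded. □

**Remark 3.6.**

(i) With $\psi=0$, $\alpha_n=\lambda\beta_n$ and $\mu=1$, iteration (1.5) is (1.3). Thus Theorem 3.2 contains [16, Theorem 3.2], with $0<\lambda<2/L$ and without the two variation conditions in (1.4). We claim no novelty for that relaxation alone.

(ii) Conditions (C1)–(C4) hold for

$$r_n=r,\qquad\alpha_n=\alpha n^{-a},\qquad\lambda\beta_n=cn^{-b},\qquad0<a\le b\le1,\quad r,\alpha,c>0,$$

provided that $c>(1+a)/2$ when $b=1$. Indeed, $\delta_n\sim a\alpha n^{-1-a}$, $\delta_n/\delta_{n-1}=1-(1+a)/n+O(n^{-2})$ and $|\gamma_n-\gamma_{n-1}|=O(\gamma_n/n)$. Here $\mu=c/\alpha$ if $a=b$, and $\mu=0$ if $a<b$. For $a<b=1$, Theorem 3.3 gives, even without (KK),

$$\psi(x_n)\to\min_S\psi,\qquad\psi(x_n)\le\min_S\psi+O(n^{-(1-a)/2}),\qquad E_n=o(n^{-a}).$$

(iii) For $a>1/2$, the order $1/n$ of the Tikhonov weight cannot be lowered: Example 5.1 gives failure when $b=1$ and $c<(2a-1)/4$. We do not determine the exact constant between $(2a-1)/4$ and $(1+a)/2$.

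## 4. Application

Let $A:H\to H_2$ be a nonzero bounded linear operator into a Hilbert space, and let $Q\subset H_2$ be nonempty, closed and convex. The split feasibility problem [7] asks for a point of

$$\Gamma=\{x\in C:Ax\in Q\}.$$

For $g(x)=\frac12\operatorname{dist}(Ax,Q)^2$, the gradient $A^*(I-P_Q)A$ is $\frac1{\|A\|^2}$-ism [5].

**Theorem 4.1.** *Let $\varphi$ satisfy (A1)–(A4), let $V$ satisfy (V1) and (V2), and suppose that $\Gamma\cap EP(\varphi)\cap V\neq\emptyset$. Let $S_*$ be the set of points of least $V$-norm in this intersection, and let $\nu$ be that norm. For $r>0$, $0<\lambda<2/\|A\|^2$, $0<a<1$ and $x_1\in H$, define*

$$u_n=Q_rx_n,\qquad x_{n+1}=\operatorname{prox}_{n^{-a}\|\cdot\|_V}P_C\Big(\big(1-\tfrac1n\big)u_n-\lambda A^*(I-P_Q)Au_n\Big).$$

*Then $\inf_{q\in S_*}\|x_n-q\|_V\to0$, and*

$$\|x_n\|_V\le\nu+O(n^{-(1-a)/2}),\qquad\operatorname{dist}(x_n,C)+\operatorname{dist}(Ax_n,Q)+\|x_n-Q_rx_n\|=o(n^{-a/2}).$$

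*Proof.* Here $U=\Gamma$ and $\min_Cg=0$. The parameters are those of Remark 3.6(ii) with $b=c=1$. Theorem 3.4 gives the convergence, and the remark gives the bound on $\|x_n\|_V$ and $E_n=o(n^{-a})$. It remains to note that $\|x_n-Q_rx_n\|$ and $\operatorname{dist}(x_{n+1},C)$ are at most $\sqrt{E_n}$, while

$$\operatorname{dist}(Ax_{n+1},Q)\le\|A\|\,\|x_{n+1}-y_n\|+\sqrt{2g(y_n)}\le(\|A\|+\sqrt2)\sqrt{E_n}.\qquad\square$$

For $V=\ell^1\subset\ell^2$, the added step is soft thresholding, and the iterates approach the solutions of least $\ell^1$ norm in the $\ell^1$ norm. For $V=H^1(0,1)\subset L^2(0,1)$, they converge in $H^1$, and hence uniformly.

## 5. Examples

The first example shows what can happen when the Tikhonov term is absent or too weak.

**Example 5.1.** Let $r_n=r$, let $\{\alpha_n\}$ be positive and nonincreasing, and let $0\le\gamma_n\le1/(n+1)$. Put $\pi_0=1$ and $\pi_n=\prod_{i\le n}(1-\gamma_i)$, and suppose that

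$$\liminf_{n\to\infty}\frac{\sqrt n\,\alpha_n}{\pi_n^2}=0.\tag{5.1}$$

We construct data satisfying (H) such that $S$ is a single point, $\psi$ is a norm on its domain with compact unit ball, and $\sup_n\psi(x_n)=\infty$. If (C1) holds, $\{x_n\}$ nevertheless converges in $H$, by Theorem 3.2.

First, we define the data. Note that $\pi_j/\pi_n\le(n+1)/(j+1)$ for $j\le n$. For each $k\ge1$, put $\rho_k=2^{-k}$. By (5.1), we can choose an even $n=n_k$ such that, with $\ell=\lceil6\sqrt n\rceil$,

$$(k+1)\ell\le n/2,\qquad k(k+1)\ell\,\alpha_{n/2}\le\rho_k^2\pi_n^2/4.\tag{5.2}$$

Let $X_k$ be the Euclidean space with orthonormal basis $e_0,\dots,e_{n+\ell-1}$. Let $T_k$ be the shift $e_i\mapsto e_{i+1}$, with the last basis vector sent to $0$. Set

$$w_k=\frac{\rho_k}{\sqrt\ell}\sum_{i=0}^{\ell-1}e_i,\qquad h_k=\frac1{\sqrt\ell}\sum_{i=n}^{n+\ell-1}e_i,\qquad\Lambda_k=\frac k{\rho_k\pi_n},$$

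$$N_k(z)=\max\{\|z\|/\rho_k,\ \Lambda_k|\langle z,h_k\rangle|\}.$$

The norm $N_k$ is $\Lambda_k$-Lipschitz. In the Hilbert sum $H=\mathbb R\oplus X_1\oplus X_2\oplus\cdots$, with elements $x=(x^0,x^1,\dots)$, take $C=\{x:x^0=1+\alpha_1\}$, $g=0$ and

$$\varphi(x,z)=\frac1r\sum_{k\ge1}\langle(I-T_k)x^k,z^k-x^k\rangle,\qquad\psi(x)=\max\Big\{|x^0|,\ \sup_{k\ge1}N_k(x^k)\Big\}.$$

Since $\|T_k\|\le1$, conditions (A1)–(A4) hold. Since $I-T_k$ is injective, $S=\{(1+\alpha_1,0,0,\dots)\}$. The set $\{\psi\le1\}$ is closed, and its points satisfy $|x^0|\le1$ and $\|x^k\|\le2^{-k}$, so it is compact. We start from $x_1=(1+\alpha_1,w_1,w_2,\dots)$.

Next, we describe one step. We have $y_j^0=1+\alpha_1$ and $y_j^k=(1-\gamma_j)B_kx_j^k$, where

$$B_k=(2I-T_k)^{-1}=\sum_{i\ge0}2^{-i-1}T_k^i,\qquad\|B_k\|\le1.$$

The point $x_{j+1}$ minimizes $\alpha_j\psi+\frac12\|\cdot-y_j\|^2$ in each block when the other blocks are held fixed. In the block $x^0$, the function $\psi$ is $1$-Lipschitz, so $x_{j+1}^0\ge1+\alpha_1-\alpha_j\ge1$. In block $k$, it therefore has the form $\max\{s,N_k\}$ with a finite constant $s\ge1$. Consequently,

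$$\|x_{j+1}^k-y_j^k\|\le\alpha_j\Lambda_k,\qquad\text{and}\qquad x_{j+1}^k=y_j^k\ \text{ if }N_k(y_j^k)\le1.\tag{5.3}$$

Now fix $k$ and compare $x_{j+1}^k$ with $z_j=\pi_jB_k^jw_k$. Let $Z_j$ be a sum of $j$ independent random variables, each equal to $i\ge0$ with probability $2^{-i-1}$. Then $Z_j$ has mean $j$ and variance $2j$, and

$$\Lambda_k\langle z_j,h_k\rangle=k\,\frac{\pi_j}{\pi_n}\,\mathbb E\Big(1-\frac{|Z_j-n|}\ell\Big)_+.\tag{5.4}$$

Let $j\le j_0:=n-(k+1)\ell$. The integrand vanishes unless $Z_j-j>k\ell$. By Chebyshev's inequality, (5.4) is at most

$$k\,\frac{n+1}{j+1}\cdot\frac{2j}{k^2\ell^2}\le1.$$

Also $\|z_j\|\le\rho_k$, so $N_k(z_j)\le1$. By (5.3) and induction, $x_{j+1}^k=z_j$ for all $j\le j_0$. Since $j_0\ge n/2$, applying (5.3) to the remaining steps gives

$$\|x_{n+1}^k-z_n\|\le(k+1)\ell\,\alpha_{n/2}\Lambda_k.$$

For $j=n$, the quantity (5.4) is at least $k(1-\sqrt{2n}/\ell)\ge3k/4$. By (5.2),

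$$\psi(x_{n_k+1})\ge\frac{3k}4-(k+1)\ell\,\alpha_{n/2}\Lambda_k^2\ge\frac k2.$$

Thus $\{\psi(x_n)\}$ is unbounded.

The second example shows that (C2)–(C4) cannot be replaced by (1.4), even for a quadratic $\psi$.

**Example 5.2.** Let $H=\ell^2$, $h=(1/i)_{i\ge1}$, $C=\{x:\langle h,x\rangle=1\}$, $g=0$ and $\varphi=0$. Take $\lambda=\frac12$, $r_n=1$, $\alpha_n=\lambda\beta_n$ with $\beta_n\in(0,1)$, and

$$\psi(x)=\frac12\sum_{i\ge1}i^2x(i)^2,\qquad x_1=(1,0,0,\dots).$$

Then $\mu=1$, $\psi(h)=\infty$, $u_n=P_Cx_n$ and $x_{n+1}(i)=y_n(i)/(1+\alpha_ni^2)$. By induction, all these vectors have nonnegative coordinates, and $\langle h,x_n\rangle<1$ for $n\ge2$. Hence $u_n-x_n$ is a positive multiple of $h$, and $\psi(u_n)=\infty$ for every $n\ge2$.

For $\beta_n=\frac12n^{-1/2}$, Theorem 3.3 gives $x_n\to q$ and $\psi(x_n)\to\psi(q)$. So $x_n$ converges in the weighted Hilbert norm $\sqrt{2\psi}$, although no $u_n$ with $n\ge2$ belongs to the weighted space.

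Now change $\beta_n$ successively at $n=2,4,8,\dots$. For fixed $x_n$, letting $\beta_n\downarrow0$ makes $x_{n+1}\to u_n$ coordinatewise, so $\psi(x_{n+1})\to\infty$ by Fatou's lemma. At each of these indices we may therefore choose $0<\beta_n\le\frac12n^{-1/2}$ with $\psi(x_{n+1})\ge n$. The new sequence satisfies (1.4), because $\sum_j2^{-j/2}<\infty$. By Theorem 3.2, $x_n\to q$ in $\ell^2$, but $\{\psi(x_n)\}$ is unbounded.
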